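# Empirical Bayes Mean Inference with Unknown Noise Distribution and Heteroscedastic Variance: Three Replicates Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous testing of many means when every unit has its own unknown variance and only a few replicates. Empirical Bayes methods for this problem can be protected against a wrong prior, but they still obtain the null distribution from normality, symmetry or exchangeability of the noise. We show that these assumptions can be dropped. In a linear model with at least two residual degrees of freedom, the law of the data determines both the noise distribution of every sample and the joint prior of the effects and variances, under mild regularity conditions. In particular, three replicates suffice. We then construct a deterministic procedure that controls the false discovery rate in finite samples for all noise distributions, effects and variances. Under the regularity conditions, it asymptotically attains the power of the oracle that knows both the prior and the likelihood. With two replicates, no valid procedure has this property. With three replicates, the residuals alone do not determine the noise distribution, so the fitted means must also be used to learn it.

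## 1 Introduction

### 1.1 Mean Inference Problem with Unknown Noise

Suppose that each unit $i\in[m]=\{1,\dots,m\}$ is measured in $n$ samples, according to
$$
Y_i=Z\beta_i+\sigma_i\epsilon_i\in\mathbb R^n,\qquad \epsilon_i\overset{\text{i.i.d.}}{\sim}F=F_1\otimes\cdots\otimes F_n. \tag{1}
$$
The $n\times p$ design $Z$ is known, and $\nu=n-p$ is the number of residual degrees of freedom. The coefficients $\beta_i$, the scales $\sigma_i>0$ and the noise laws $F_1,\dots,F_n$ are unknown. For a given $c\neq0$, put $\mu_i=c^\top\beta_i$. We wish to test
$$
H_{i,0}:\mu_i=0\quad\text{vs.}\quad H_{i,1}:\mu_i\neq0,\qquad i\in[m],
$$
with $m$ large and $n$ fixed. The basic case is the *one-group design* $Y_{ij}=\mu_i+\sigma_i\epsilon_{ij}$, for which $\nu=n-1$.

If every $F_j$ is standard normal, least squares gives a normal estimate $X_i$ of $\mu_i$ and an independent scaled $\chi^2_\nu$ estimate $S_i^2$ of its variance. This is the normal mean inference problem of Seo and Lim (2026). Here the $F_j$ may be skewed, heavy-tailed and different from one another.

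### 1.2 Existing Empirical Bayes Methods

#### 1.2.1 How the Null Distribution Is Obtained

Smyth (2004) and Ignatiadis and Sen (2025) estimate a variance prior from the $S_i^2$ and use normality to convert it into a null distribution for $X_i$. The COIN algorithm of Seo and Lim (2026) draws calibration variables from this distribution. Its purpose is asymptotic control of the false discovery rate (FDR) when the working prior is wrong.

A second approach transforms the data by a group that preserves the null law, such as sign changes, permutations or rotations. It gives finite-sample guarantees (Tian et al., 2025; Barber and Samworth, 2026; Ignatiadis and Roquain, 2026).

#### 1.2.2 Limitations of the Existing Methods

Model (1) supplies neither normality nor such a symmetry. The central limit theorem is no substitute, because it requires $n$ to grow with $m$ (Fan et al., 2007). The null distribution must therefore be learned across units.

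The difficulty is that a large residual can come from a large $\sigma_i$ or from a heavy noise tail. Variance priors are usually estimated by assuming the tail to be known.

#### 1.2.3 An Illustrative Example

Consider three replicates in the one-group design, under two scenarios.

(I) All $\sigma_i$ equal one, and the errors have characteristic function $\tanh(t)/t$. This law has exponential tails.

(II) The errors are uniform on $[-1,1]$, and the $\sigma_i$ have density $8x^3/\sinh(\pi x)$ on $(0,\infty)$.

The vector of residuals $(Y_{ij}-\bar Y_i)_{j\le3}$ has exactly the same law in both scenarios (Proposition 1). Since the distribution of the means is unrestricted, one might expect $\bar Y_i$ to be useless for telling them apart. Our main theorem shows that it does tell them apart, whatever the distribution of the means.

### 1.3 Our Contributions

(I) We prove that, for $\nu\ge2$, the law of $Y_i$ determines $F$ and the joint prior of $(\beta_i,\sigma_i)$, up to the centering and scaling of the noise (Theorem 1). Regularity is required only of the true model, and uniqueness holds among all models.

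(II) We construct a procedure with finite-sample FDR control throughout model (1) (Theorem 2). It uses no training data, splitting or randomization.

(III) We prove that this procedure asymptotically attains the power of the oracle that knows the prior and the noise laws (Theorem 3).

(IV) We show that $\nu\ge2$ cannot be weakened to $\nu\ge1$. With two replicates, the oracle can have power one while every valid procedure has power at most about $\alpha$ (Theorem 4).

### 1.4 Related Works

When all scales are equal, two replicates identify the model by the lemma of Kotlarski (1967). Evdokimov and White (2012) allow the characteristic functions to have zeros. Arellano and Bonhomme (2012) treat general designs with errors independent of the unit-specific parameters.

For unequal scales, the closest work is Hart and Cañette (2011), who were also motivated by multiple testing. They obtain identification in the one-group design from at least four identically distributed replicates. Four replicates give two differences that are independent given $\sigma_i$, so that a Kotlarski argument applies to their logarithms. Earlier, Prokhorov (1965) recovered the noise law from standardized samples of size at least six.

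Three replicates contain no two disjoint differences, and Proposition 1 rules out every argument based on residuals alone. The three-measurement theory of Hu and Schennach (2008) does not apply either. It requires the law of a single measurement to determine the latent distribution, which fails for normal location–scale mixtures.

Ignatiadis et al. (2023) allow more general noise than (1), but they study estimation, and their general guarantees use oracles based on $n-1$ replicates. Ignatiadis and Roquain (2026) prove oracle power for sparse signals under a normal likelihood and a conjugate prior. Our power result concerns a fixed nonparametric prior and an unknown likelihood.

Our procedure maximizes an error estimate over a confidence set. This device is due to Berger and Boos (1994), and its empirical Bayes form is the $F$-localization of Ignatiadis and Wager (2022). The new point is that it loses no power asymptotically, even when the confidence set ranges over all noise laws.

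**Outline.** Section 2 gives the setting. Section 3 presents the identification theorem, the procedure and its guarantees. Section 4 gives the impossibility results, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Problem Settings

Throughout, $Z$ has rank $p$ and no observation has leverage one. A *residual vector* is a nonzero $r\in\mathbb R^n$ with $Z^\top r=0$. The leverage condition says that each coordinate is nonzero in some residual vector.

A *pair* $(F,Q)$ consists of a product law $F$ on $\mathbb R^n$ and a prior $Q$ for $(\beta,\sigma)$ on $\mathbb R^p\times(0,\infty)$. Let $(\beta,\sigma)\sim Q$ and $\epsilon\sim F$ be independent, and put $Y=Z\beta+\sigma\epsilon$ and $\mu=c^\top\beta$. Define
$$
P_{F,Q}(A)=\mathbb P(Y\in A),\qquad P^0_{F,Q}(A)=\mathbb P(Y\in A,\ \mu=0).
$$
In the *hierarchical model* $(F,Q)$, the units are independent copies of this construction.

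For $a>0$ and $b\in\mathbb R^p$, the change of variables
$$
(\beta,\sigma,\epsilon)\mapsto\bigl(\beta-\sigma b,\ \sigma/a,\ a(\epsilon+Zb)\bigr) \tag{2}
$$
leaves $Y$ unchanged. Pairs related by (2) are called *equivalent*. A random vector $T$ is *light-tailed* if $\mathbb Ee^{s\|T\|}<\infty$ for some $s>0$.

**Assumption 1.** The pair $(F,Q)$ satisfies the following conditions.

(i) Each $F_j$ is atomless with finite variance, and $\mathbb E\sigma^2<\infty$.

(ii) For each $j$, either $\epsilon_j$ is light-tailed or all real zeros of its characteristic function, if any, are simple.

(iii) At least one of $\epsilon$, $\sigma$ and $1/\sigma$ is light-tailed, or there are two residual vectors with disjoint supports.

(iv) Either $\beta$ is light-tailed, or the rows of $Z$ outside the support of some residual vector have rank $p$.

**Remark 1 (Scope of Assumption 1).** In the one-group design, (iv) is automatic for $n\ge3$ and (iii) is automatic for $n\ge4$. Both are automatic for two groups of sizes at least three and two. In these designs, the assumption places no restriction on the effects or on their dependence on the variances.

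Condition (iii) also holds for compactly supported variance priors, as in Seo and Lim (2026), and for inverse chi-squared priors. Condition (ii) covers all bounded laws and all infinitely divisible laws, including the normal, gamma, Student and lognormal laws.

For a decision rule $\boldsymbol\delta\in\{0,1\}^m$, let $R$ be the number of rejections, $V$ the number of false rejections, and $m_1$ the number of non-null units. The false discovery proportion, its expectation (Benjamini and Hochberg, 1995) and the true positive rate are
$$
\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{TPR}=\mathbb E\Bigl[\frac{R-V}{m_1\vee1}\Bigr].
$$
We write $\Pi$ for the orthogonal projection onto the residual space, $\mathrm i$ for the imaginary unit, and $P\psi=\int\psi\,dP$. The target level is $\alpha\in(0,1)$.

## 3 Methodology

### 3.1 Identification of the Noise Distribution and the Prior

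**Theorem 1.** *Suppose that $\nu\ge2$ and that $(F,Q)$ satisfies Assumption 1. Then every pair $(\tilde F,\tilde Q)$ with $P_{\tilde F,\tilde Q}=P_{F,Q}$ is equivalent to $(F,Q)$.*

Thus, under the normalization $\mathbb E\epsilon=0$ and $\operatorname{Var}(\epsilon_1)=1$, both $F$ and $Q$ are determined by the law of the data.

**Remark 2 (Why Three Replicates Suffice).** Take the one-group design with $n=3$. For this remark only, assume that all moments exist. Put
$$
D=Y_1-Y_2,\qquad W=Y_3-\tfrac12(Y_1+Y_2),\qquad \lambda_k=\frac{\mathbb E[|D|^kW]}{\mathbb E|D|^{k+1}},
$$
where the subscripts of $Y$ index replicates. The statistic $|D|^k(W-\lambda_k|D|)$ has mean zero. It equals $\sigma^{k+1}$ times a function of the noise, so it also has mean zero *given* $(\mu,\sigma)$.

Its covariance with $Y_3$ therefore receives no contribution from $\mu$. Since $\epsilon_3$ is independent of $(\epsilon_1,\epsilon_2)$, we obtain
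$$
\operatorname{Var}(\epsilon_3)\,\frac{\mathbb E\sigma^{k+2}}{\mathbb E\sigma^{k}}
=\frac{\mathbb E\bigl[|D|^k(W-\lambda_k|D|)\,Y_3\bigr]}{\mathbb E|D|^k},\qquad k\ge0. \tag{3}
$$
This gives the moments of the variance prior without knowledge of the shape of the noise. Eliminating latent effects with a statistic of conditional mean zero is the idea of functional differencing (Bonhomme, 2012). Here homogeneity lets us find that statistic without a model for the likelihood.

### 3.2 The Algorithm

Choose positive integers $k_m$. Partition $\mathbb R^n$ into the half-open dyadic cubes of side $2^{-k_m}$ in $[-k_m,k_m)^n$ and one remaining cell. Let $N_m$ be the number of cells and $\mathcal A_m$ the collection of their unions. We require $k_m\to\infty$ and $N_m=o(m)$, and set
$$
\tau_m=2\sqrt{N_m/m},\qquad \gamma_m=2e^{-N_m/2}.
$$
Let $\rho(P,P')$ be the distance between the characteristic functions of $P$ and $P'$ in $L^2(N(0,I_n))$. Let $P_m$ be the empirical law of $Y_1,\dots,Y_m$.

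*Step 1: Collect the Models That Fit the Data.* Define
$$
\mathcal C_m=\{(F,Q):\rho(P_{F,Q},P_m)<\tau_m\}.
$$
All pairs are eligible, whether or not they satisfy Assumption 1.

*Step 2: Bound the Null Mass of Each Region.* For $A\in\mathcal A_m$, define
$$
\bar V_m(A)=\sup_{(F,Q)\in\mathcal C_m}P^0_{F,Q}(A),\qquad\sup\emptyset=0.
$$
This is a lower semicontinuous, hence measurable, function of the data.

*Step 3: Select a Region.* Call $A\in\mathcal A_m$ *feasible* if
$$
\bar V_m(A)+\tau_m\le(\alpha-\gamma_m)P_m(A). \tag{4}
$$
Let $\hat A$ maximize $P_m(A)$ over feasible regions, with ties broken in a fixed order. If no region is feasible, set $\hat A=\emptyset$.

*Step 4: Define the Decision Rule.* Set $\hat\delta_i=\mathbb I(Y_i\in\hat A)$.

### 3.3 Finite-Sample FDR Control and Oracle Power

**Theorem 2.** *In model (1), for every $m$, all laws $F_1,\dots,F_n$ and all fixed $(\beta_i,\sigma_i)_{i\in[m]}$, the rule $\hat{\boldsymbol\delta}$ satisfies*
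$$
\mathrm{FDR}\le\alpha\qquad\text{and}\qquad\mathbb P(\mathrm{FDP}>\alpha)\le\gamma_m.
$$

By conditioning, the same bounds hold in every hierarchical model. In such a model, write $P=P_{F,Q}$, $P^0=P^0_{F,Q}$ and $P^1=P-P^0$. Let $\pi_1=\mathbb P(\mu\ne0)$, and let $\mathrm{Lfdr}=dP^0/dP$ be the local false discovery rate. The oracle power is
$$
\mathrm{TPR}^*=\frac1{\pi_1}\sup\bigl\{P^1\psi:\ 0\le\psi\le1,\ P^0\psi\le\alpha P\psi\bigr\}.
$$
This is the benchmark of Sun and Cai (2007), computed with the true prior and the true noise laws.

**Theorem 3.** *Suppose that $\nu\ge2$ and that the data follow a hierarchical model satisfying Assumption 1. Suppose also that $\mu/\sigma$ has no atom other than zero, and that $P(\mathrm{Lfdr}<\alpha)>0$. Then*
$$
\lim_{m\to\infty}\mathrm{TPR}(\hat{\boldsymbol\delta})=\mathrm{TPR}^*.
$$
*Moreover, every sequence of rules with $\mathbb EV\le\alpha\,\mathbb ER+o(m)$ has $\limsup\mathrm{TPR}\le\mathrm{TPR}^*$, even if it uses $F$ and $Q$.*

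The comparison class includes all rules that control the marginal FDR $\mathbb EV/\mathbb ER$, and all rules with $\mathbb P(\mathrm{FDP}>\alpha)\to0$. If $P(\mathrm{Lfdr}<\alpha)=0$, the oracle makes no discoveries unless the Lfdr has an atom exactly at $\alpha$.

**Remark 3 (Centering of the Noise).** Theorem 2 does not require the noise to be centered. The same rule is therefore valid whether effects are defined through means or through medians. By (2), a group of units sharing one value of $\mu/\sigma$ can then be mistaken for the null group, which explains the condition on atoms. That condition holds whenever the nonzero effects have a density given $\sigma$, as in Seo and Lim (2026). Unlike their model, ours also allows the null probability to depend on $\sigma$.

## 4 Impossibility Results

### 4.1 Two Replicates

**Theorem 4.** *Consider the one-group design with $n=2$, and let $0<\zeta<\alpha$. There are pairs $(F,Q)$ and $(\tilde F,\tilde Q)$, each with bounded, symmetric, identically distributed errors, such that*
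$$
P_{F,Q}=P_{\tilde F,\tilde Q},\qquad Q(\mu=0)\le\zeta,\qquad\tilde Q(\mu=0)\ge1-\zeta.
$$
*The pair $(F,Q)$ satisfies every condition of Theorem 3 except $\nu\ge2$, and has $\mathrm{TPR}^*=1$. Every sequence of rules with $\mathrm{FDR}\le\alpha$ under $(\tilde F,\tilde Q)$ satisfies, under $(F,Q)$,*
$$
\limsup_{m\to\infty}\mathrm{TPR}\le\frac{\alpha+\zeta}{1-\zeta}.
$$

Ignoring the data and rejecting everything with probability $\alpha$ already gives power $\alpha$. Theorems 2–4 show that three is the exact number of replicates needed in the one-group design.

### 4.2 Calibration from Residuals Alone

COIN learns its calibration distribution from residuals. With three replicates and unknown noise, the null law cannot be learned in this way, even from the full residual vectors.

**Proposition 1.** *In Scenarios (I) and (II) of Section 1.2.3, the laws of $\Pi Y$ coincide, but the laws of $\sigma\epsilon$ differ.*

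## 5 Discussion

Two residual degrees of freedom suffice to learn the likelihood together with the prior. They also allow finite-sample FDR control with no asymptotic loss of power.

The procedure establishes what is attainable, but it is not yet a practical algorithm. Step 2 is an infinite-dimensional nonconvex problem, and the constants in (4) are conservative. Theorem 3 is pointwise in $(F,Q)$, gives no rate, and does not cover $\pi_1\to0$. Identity (3) suggests moment estimators as a starting point for computable versions.

The model retains independent errors and a noise shape shared across units. We do not know whether conditions (iii) and (iv) can be removed in the small designs where they are not automatic.

# Supplementary Material

## A Proofs for Section 3

### A.1 Auxiliary Lemmas for the Proof of Theorem 1

We use two standard facts.

- *Fourier uniqueness.* A finite complex measure $K$ on $(0,\infty)$ is determined by $\int x^z\,dK$ for $z\in\mathrm i\mathbb R$.
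- *Boundary uniqueness.* Let a function be continuous on a closed vertical strip and analytic inside. If it vanishes on a boundary segment, it vanishes identically, by Schwarz reflection.

**Lemma A.1.** *Let $K$ be a nonzero finite positive measure on $(0,\infty)$ with $\int x^q\,dK<\infty$ for some real $q\ne0$. Then $\int x^z\,dK\ne0$ on an open dense subset of $\mathrm i\mathbb R$. Consequently, multiplicative convolution with $K$ is injective on finite complex measures on $(0,\infty)$.*

*Proof.* The transform is continuous on the strip between $\operatorname{Re}z=0$ and $\operatorname{Re}z=q$, analytic inside, and positive at zero. Boundary uniqueness gives the first claim. Convolution multiplies transforms, so the second follows by continuity and Fourier uniqueness. ∎

In Sections A.1 and A.2, the two pairs are those of Theorem 1, and subscripts on $Y$ and $\epsilon$ denote coordinates. A tilde marks quantities of the second pair. A quantity is *shared* if it is the same for both pairs.

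Fix $j\in[n]$. Since $\nu\ge2$, there is a residual vector $r$ with $r_j=0$. By the leverage condition, there is another, $r^*$, with $r_j^*=1$. Put $D=r^\top Y$ and $W=r^{*\top}Y$. Both are square-integrable and almost surely nonzero by Assumption 1(i).

In the identity $\mathbb EW^2=\mathbb E\tilde\sigma^2\,\mathbb E(r^{*\top}\tilde\epsilon)^2$, both factors are positive, so both are finite. Independent summands of a square-integrable sum are square-integrable. Hence $\tilde\epsilon_j$ has finite variance, and this holds for every $j$.

Let $\xi=\epsilon_j-\mathbb E\epsilon_j$ and $v=\mathbb E\xi^2$. Under either pair, we can write
$$
D=\sigma d,\qquad W=\sigma(\xi+w),\qquad Y_j=\vartheta+\sigma\xi.
$$
Here $\vartheta$ is a function of $(\beta,\sigma)$, and $(d,w)$ is a function of $(\epsilon_l)_{l\ne j}$. Thus $(\vartheta,\sigma)$, $(d,w)$ and $\xi$ are mutually independent. For $0\le\operatorname{Re}z\le2$, define
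$$
g(z)=\mathbb E\sigma^z,\qquad\eta(z)=\mathbb E|d|^z.
$$

**Lemma A.2.** *The finite signed measure $B\mapsto\mathbb E[\sigma\xi\,\mathbb I\{(|D|,W)\in B\}]$ is shared.*

*Proof.* Take $t\in\mathbb R$ and $z\in\mathrm i\mathbb R$ with $\mathbb E|D|^z\neq0$. Define
$$
\Psi=|D|^z\bigl(e^{\mathrm itW/|D|}-\lambda\bigr),\qquad
\lambda=\frac{\mathbb E[|D|^ze^{\mathrm itW/|D|}]}{\mathbb E|D|^z}.
$$
This is the same bounded function of $Y$ for both pairs, and $\mathbb E\Psi=0$. Under either pair, $\Psi$ is $\sigma^z$ times a function of the noise. Also $g(z)\ne0$, because $\mathbb E|D|^z=g(z)\eta(z)$. Hence $\mathbb E[\Psi\mid\vartheta,\sigma]=0$.

It follows that, as $s\to0$,
$$
\frac{\mathbb E[\Psi e^{\mathrm isY_j}]}{\mathrm is}
=\mathbb E\Bigl[\Psi e^{\mathrm is\vartheta}\,\frac{e^{\mathrm is\sigma\xi}-1}{\mathrm is}\Bigr]
\longrightarrow\mathbb E[\Psi\sigma\xi].
$$
The integrand is dominated by a multiple of $\sigma|\xi|$, so no moment of $\vartheta$ is needed. The left side is shared, and hence so is the limit.

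Since $\xi$ is centered and independent of $(\sigma,D)$, the term containing $\lambda$ vanishes. Thus
$$
\mathbb E\bigl[\sigma\xi\,|D|^ze^{\mathrm itW/|D|}\bigr]
$$
is shared. By Lemma A.1 and continuity, this holds for all $z\in\mathrm i\mathbb R$. Uniqueness of Fourier transforms in the coordinates $(\log|D|,\,W/|D|)$ finishes the proof. ∎

**Lemma A.3.** *We have $\tilde v>0$. If the second pair is rescaled by (2) so that $\tilde v=v$, then $\tilde\sigma\overset d=\sigma$.*

*Proof.* For $z\in\mathrm i\mathbb R$, integrate $|D|^zW$ against the measure of Lemma A.2. This is allowed because $\mathbb E|\sigma\xi W|<\infty$. The resulting shared quantity is
$$
\mathbb E[\sigma\xi|D|^zW]=g(z+2)\,\mathbb E[|d|^z\xi(\xi+w)]=v\,g(z+2)\eta(z).
$$
Taking $z=0$ shows that $\tilde v>0$. After rescaling, we have
$$
g(z+2)\eta(z)=\tilde g(z+2)\tilde\eta(z),\qquad z\in\mathrm i\mathbb R. \tag{A.1}
$$
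Because the law of $D$ is shared, we also have
$$
g(z)\eta(z)=\tilde g(z)\tilde\eta(z),\qquad0\le\operatorname{Re}z\le2. \tag{A.2}
$$
By Lemma A.1, $\eta(z)$ and $g(z+2)$ are nonzero on dense subsets of $\mathrm i\mathbb R$. Cross-multiply (A.1) with (A.2), first at $z$ and then at $z+2$, and cancel these factors. This gives, on $\mathrm i\mathbb R$,
$$
g(z+2)\tilde g(z)=g(z)\tilde g(z+2),\qquad
\eta(z+2)\tilde\eta(z)=\eta(z)\tilde\eta(z+2).
$$

Let $(T,\tilde T)$ be either $(\sigma,\tilde\sigma)$ or $(|d|,|\tilde d|)$, with independent components. By Fourier uniqueness, the last display says that the positive measures
$$
\mathbb E[T^2\,\mathbb I(T\tilde T\in\cdot)]\qquad\text{and}\qquad\mathbb E[\tilde T^2\,\mathbb I(T\tilde T\in\cdot)]
$$
are equal. Integrating $x^q$ gives, with values in $(0,\infty]$,
$$
\mathbb ET^{q+2}\,\mathbb E\tilde T^q=\mathbb ET^q\,\mathbb E\tilde T^{q+2},\qquad q\in\mathbb R. \tag{A.3}
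$$

If $T$ is light-tailed, apply (A.3) with $q=0,2,4,\dots$. By induction, all even moments of $T$ and $\tilde T$ agree. After multiplication by independent random signs, all moments agree, and a light-tailed law is determined by its moments. Hence $T\overset d=\tilde T$. If $1/T$ is light-tailed, use $q=-2,-4,\dots$ in the same way.

This settles the cases in which $\sigma$ or $1/\sigma$ is light-tailed. If $\epsilon$ is light-tailed, it gives $\eta=\tilde\eta$, and then $g=\tilde g$ by (A.2) and Lemma A.1.

In the remaining case of Assumption 1(iii), we use the multiplicative Kotlarski argument. Two residual vectors with disjoint supports give statistics $\sigma d_1$ and $\sigma d_2$ with $d_1,d_2$ independent. Therefore
$$
g(z_1+z_2)\,\mathbb E|d_1|^{z_1}\,\mathbb E|d_2|^{z_2}
$$
is shared. For small imaginary $z_1,z_2$, all factors are nonzero. Comparing with the cases $z_1=0$ and $z_2=0$, we see that $h=g/\tilde g$ satisfies $h(z_1+z_2)=h(z_1)h(z_2)$.

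By continuity, $g(z)=e^{\kappa z}\tilde g(z)$ on a segment of $\mathrm i\mathbb R$, for some $\kappa\in\mathbb C$. Boundary uniqueness extends this to the strip. Positivity on $[0,2]$ makes $\kappa$ real. Finally, (A.1) gives $g(2)=\tilde g(2)$, so $\kappa=0$. ∎

**Lemma A.4.** *After the rescaling in Lemma A.3, $\tilde\xi\overset d=\xi$.*

*Proof.* Let $G$ be the shared law of $\sigma$. On each half-line, the law of $W$ is the multiplicative convolution of $G$ with the law of $\xi+w$. Similarly, $\mathbb E[\sigma\xi\,\mathbb I(W\in\cdot)]$ is the convolution of $x\,G(dx)$ with $\mathbb E[\xi\,\mathbb I(\xi+w\in\cdot)]$. None of these measures charges zero.

By Lemmas A.1 and A.2, the law of $\xi+w$ and the measure $\mathbb E[\xi\,\mathbb I(\xi+w\in\cdot)]$ are shared. Let $\phi$ and $\chi$ be the characteristic functions of $\xi$ and $w$. Taking Fourier transforms gives
$$
\phi\chi=\tilde\phi\tilde\chi,\qquad\phi'\chi=\tilde\phi'\tilde\chi.
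$$

From here the argument follows Kotlarski (1967) and Evdokimov and White (2012). The two identities imply $\chi(\phi'\tilde\phi-\phi\tilde\phi')=0$. By Assumption 1(ii), the zeros of $\phi$ and $\chi$ are isolated. Hence $\phi'\tilde\phi=\phi\tilde\phi'$ everywhere. The ratio $\tilde\phi/\phi$ is therefore constant on each interval on which $\phi\neq0$, and it equals one near the origin.

If $\xi$ is light-tailed, equality near the origin gives equality of all moments, and hence of the laws. Otherwise each zero of $\phi$ is simple. Continuity of $\tilde\phi'$ then forces the constants on the two sides of the zero to agree. In both cases $\tilde\phi=\phi$. ∎

### A.2 Proof of Theorem 1

*The noise laws.* For each $j$, Lemmas A.3 and A.4 give $a_j>0$ with
$$
\tilde\sigma/a_j\overset d=\sigma,\qquad a_j(\tilde\epsilon_j-\mathbb E\tilde\epsilon_j)\overset d=\epsilon_j-\mathbb E\epsilon_j.
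$$
The first relation shows that $a_j$ does not depend on $j$. After one rescaling, $\tilde\sigma\overset d=\sigma$ and $\tilde\epsilon\overset d=\epsilon+u$ for some $u\in\mathbb R^n$. Since $\mathbb E\Pi Y=\mathbb E\sigma\cdot\Pi\,\mathbb E\epsilon$ is shared, $\Pi u=0$. Applying (2) again, we may assume that $\tilde F=F$.

*The prior.* Let $D=r^\top Y$ for a residual vector $r$, and let $J=\{j:r_j=0\}$. If $t\in\mathbb R^n$ is supported on $J$ and $z\in\mathrm i\mathbb R$, then
$$
\mathbb E[e^{\mathrm it^\top Y}|D|^z]=\mathbb E[e^{\mathrm it^\top Y}\sigma^z]\,\eta(z).
$$
By Lemma A.1, the law of $(\sigma,Y_J)$ is shared. Given $\sigma$, the characteristic function of $\sigma\epsilon_J$ is shared and is nonzero on a dense set. Dividing by it shows that
$$
\text{the law of }\bigl(\sigma,(Z\beta)_J\bigr)\text{ is shared.} \tag{A.4}
$$
If the rows in $J$ have rank $p$ for some $r$, this proves $\tilde Q=Q$.

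Otherwise $\beta$ is light-tailed, by Assumption 1(iv). Every $j$ belongs to some such $J$, so (A.4) shows that $\tilde\beta$ is light-tailed too. Fix any $t\in\mathbb R^n$, put $T=t^\top Z\beta$, and define the finite signed measures
$$
\Delta_k(B)=\mathbb E[T^k\,\mathbb I(\sigma\in B)]-\mathbb E[\tilde T^k\,\mathbb I(\tilde\sigma\in B)].
$$
We know that $\Delta_0=0$. Suppose that $\Delta_0=\dots=\Delta_{k-1}=0$. For $z\in\mathrm i\mathbb R$, put
$$
u_s(x)=x^z\,\mathbb E\bigl[|d|^ze^{\mathrm isx\,t^\top\epsilon}\bigr].
$$
This function is shared and is bounded by one. The quantity $\mathbb E[e^{\mathrm ist^\top Y}|D|^z]=\mathbb E[e^{\mathrm isT}u_s(\sigma)]$ is also shared. Expanding only the factor $e^{\mathrm isT}$ gives
$$
0=\frac{(\mathrm is)^k}{k!}\int u_s\,d\Delta_k+O(|s|^{k+1}).
$$
Divide by $s^k$ and let $s\to0$. We get $\eta(z)\int x^z\,d\Delta_k=0$, so $\Delta_k=0$ by Lemma A.1.

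For every Borel set $B$, the measures $\mathbb P(T\in\cdot\,,\sigma\in B)$ and $\mathbb P(\tilde T\in\cdot\,,\tilde\sigma\in B)$ thus have the same moments. They have light tails, so they are equal. Since $t$ is arbitrary and $Z$ has rank $p$, we conclude that $\tilde Q=Q$. ∎

### A.3 Proof of Theorem 2

We use McDiarmid's inequality: if changing one of $m$ independent arguments changes a function by at most $b$, then the function exceeds its mean by $x$ or more with probability at most $\exp\{-2x^2/(mb^2)\}$.

Let $Q_m$ be the empirical law of the fixed parameters $(\beta_i,\sigma_i)$. Then $\mathbb EP_m=P_{F,Q_m}$ and $\mathbb E\rho(P_m,P_{F,Q_m})^2\le1/m$. One observation changes this distance by at most $2/m$. Taking $x=\tau_m/2$ gives
$$
\mathbb P\{(F,Q_m)\notin\mathcal C_m\}\le e^{-N_m/2}.
$$

Let $V(A)$ count the null units with $Y_i\in A$, and put
$$
S=\max_{A\in\mathcal A_m}\bigl|V(A)/m-P^0_{F,Q_m}(A)\bigr|.
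$$
Summing over the cells $C$ and using the Cauchy–Schwarz inequality gives
$$
\mathbb ES\le\sum_C\sqrt{P^0_{F,Q_m}(C)/m}\le\sqrt{N_m/m}.
$$
One observation changes $S$ by at most $1/m$, so $\mathbb P(S>\tau_m)\le e^{-2N_m}$.

Outside an event of probability at most $\gamma_m$, every $A\in\mathcal A_m$ therefore satisfies $V(A)/m\le\bar V_m(A)+\tau_m$. If $\gamma_m\ge\alpha$, no region is feasible and there is nothing to prove. Otherwise (4) gives $\mathrm{FDP}\le\alpha-\gamma_m$ outside that event. Both claims follow. ∎

### A.4 Proof of Theorem 3

The next lemma turns identification into a bound over the whole confidence set.

**Lemma A.5.** *Let $(F,Q)$ be as in Theorem 3. Let $(F^k,Q^k)$ be arbitrary pairs with $\rho(P_{F^k,Q^k},P)\to0$. Then, for every closed $A\subset\mathbb R^n$,*
$$
\limsup_{k\to\infty}P^0_{F^k,Q^k}(A)\le P^0(A).
$$

*Proof.* Pass to a subsequence that attains the upper limit. Along a further subsequence, the characteristic functions converge almost everywhere to that of $P$. Lévy's continuity theorem holds under almost-everywhere convergence, so $P_{F^k,Q^k}\to P$ weakly. Write $Y^k=Z\beta^k+\sigma^k\epsilon^k$.

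*Tightness.* Use (2) to make one a median of $\sigma^k$. Then
$$
\mathbb P(\|\Pi Y^k\|>M)\ge\tfrac12\mathbb P(\|\Pi\epsilon^k\|>M),\qquad
\mathbb P(\|\Pi Y^k\|\le u)\ge\tfrac12\mathbb P(\|\Pi\epsilon^k\|\le u).
$$
The first inequality shows that $\Pi\epsilon^k$ is tight. Since $\Pi Y\ne0$ almost surely, there is $u>0$ with $\mathbb P(\|\Pi Y^k\|\le u)<1/4$ for large $k$. The second inequality then gives $\mathbb P(\|\Pi\epsilon^k\|>u)\ge1/2$. Hence
$$
\mathbb P(\|\Pi Y^k\|>Mu)\ge\tfrac12\mathbb P(\sigma^k>M),
$$
and $\sigma^k$ is tight.

Each $\epsilon_j^k$ is an independent summand of a tight variable $r^{*\top}\epsilon^k$. For any $\zeta<1/2$, Fubini's theorem therefore gives intervals of bounded length to which $\epsilon_j^k$ belongs with probability at least $1-\zeta$. These intervals contain the medians. So $\epsilon^k-b^k$ is tight, where $b^k$ is a vector of coordinatewise medians.

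Since $\Pi\epsilon^k$ is tight, $\Pi b^k$ is bounded. Use (2) to subtract $(I-\Pi)b^k$ from the noise. Now $\epsilon^k$ is tight, and so is $\beta^k$, because $Z\beta^k=Y^k-\sigma^k\epsilon^k$.

*The limit.* Along a subsequence, the transformed pairs converge weakly. The limit has product noise and generates $P$. It gives no mass to $\sigma=0$, since $\Pi Y\ne0$ almost surely. By Theorem 1, it is equivalent to $(F,Q)$. After one more fixed transformation (2), we may assume that it equals $(F,Q)$.

*The null sets.* In the transformed variables, the original null event of the $k$th pair has the form
$$
\{\mu^k\cos\theta_k+\sigma^k\sin\theta_k=0\}
$$
for some $\theta_k\in[-\pi/2,\pi/2]$. Take a subsequence with $\theta_k\to\theta$. The set of all $(\theta,\beta,\sigma,\epsilon)$ with $\mu\cos\theta+\sigma\sin\theta=0$ and $Z\beta+\sigma\epsilon\in A$ is closed. By the portmanteau theorem, the upper limit in the lemma is at most
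$$
\mathbb P(Y\in A,\ \mu\cos\theta+\sigma\sin\theta=0).
$$
If $\theta=0$, this equals $P^0(A)$. Otherwise it is zero, because $\sigma>0$ and $\mu/\sigma$ has no nonzero atom. ∎

*Proof of Theorem 3.* Put $\ell(\psi)=P^0\psi-\alpha P\psi$ and $\psi_0=\mathbb I(\mathrm{Lfdr}<\alpha)$. Then $\ell(\psi_0)<0$ and $\pi_1>0$. Since $m_1/m\to\pi_1$ in $L^1$, every sequence of rules satisfies
$$
\mathrm{TPR}=\frac{\mathbb E(R-V)}{m\pi_1}+o(1). \tag{A.5}
$$

*Upper bound.* For a rule $\boldsymbol\delta$, put $\psi_m(y)=m^{-1}\sum_i\mathbb E[\delta_i\mid Y_i=y]$. Independence across units gives $\mathbb EV=mP^0\psi_m$ and $\mathbb ER=mP\psi_m$.

If $\mathbb EV\le\alpha\mathbb ER+o(m)$, then $\ell(\psi_m)\le o(1)$. Hence $\ell\{(1-t_m)\psi_m+t_m\psi_0\}\le0$ for some $t_m\to0$. This gives $P^1\psi_m\le\pi_1\mathrm{TPR}^*+o(1)$, and (A.5) proves the upper bound. By Theorem 2, it applies to $\hat{\boldsymbol\delta}$.

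*Lower bound.* Let $A\in\bigcup_m\mathcal A_m$ satisfy $\ell(\mathbb I_A)<0$. The boundary of $A$ is $P$-null, because every coordinate of $Y$ is atomless. Almost surely, $\rho(P_m,P)\to0$ and $P_m(A)\to P(A)$.

Apply Lemma A.5 to the closure of $A$ and to near-maximizers in Step 2. It gives $\limsup\bar V_m(A)\le P^0(A)$ almost surely. Thus $A$ is eventually feasible, and
$$
\liminf R/m\ge P(A)\quad\text{almost surely.} \tag{A.6}
$$
If $\ell(1)<0$, take $A=\mathbb R^n$ to get $\mathrm{TPR}\to1$.

Suppose instead that $\ell(1)\ge0$, and take any $0\le\psi\le1$ with $\ell(\psi)\le0$. Moving $\psi$ linearly towards $1$ does not decrease $P^1\psi$. We may therefore assume that $\ell(\psi)=0$, so that $P^1\psi=(1-\alpha)P\psi$.

Mixing $\psi$ with $\psi_0$, with a small weight on the latter, makes $\ell$ strictly negative. The measures $P$ and $P^0$ are atomless. By Lyapunov's convexity theorem, some indicator has the same two integrals as this mixture. That indicator can be approximated in $L^1(P)$ by sets in the algebra $\bigcup_m\mathcal A_m$, which generates the Borel sets.

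Hence (A.6) gives $\liminf R/m\ge P\psi$ almost surely. By Theorem 2, $\mathbb E(R-V)\ge(1-\alpha)\mathbb ER-m\gamma_m$. Fatou's lemma now yields
$$
\liminf\mathbb E(R-V)/m\ge(1-\alpha)P\psi=P^1\psi.
$$
Take the supremum over $\psi$ and use (A.5). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

Identify $(\mu,\sigma)$ with the map $T(x)=\mu+\sigma x$ and with the interval $[a,b]=T[-1,1]$. Let $U_T$ be the law of two independent uniform variables on this interval. For measures on these maps, let $*$ denote convolution under composition. Let $F$ have uniform coordinates on $[-1,1]$.

*The second noise law.* Choose $\theta\in(0,1/2)$ with $4\theta^2\le\zeta$. Put
$$
\kappa=\theta\,\delta_1+(1-\theta)\,\mathrm{Unif}[1-\theta^2,1],
$$
and let $\check\kappa$ be its reflection about zero. Let the coordinates of $\tilde F$ have density $f(x)=h\,\kappa([|x|,\infty))$, where $h\in[1/2,1]$ is the normalizing constant. Then $df=h(\check\kappa-\kappa)$.

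For almost all $y_1<y_2$,
$$
f(y_1)f(y_2)=-\int_{a\le y_1}df(a)\int_{b\ge y_2}df(b).
$$
Therefore $\tilde F=\int U_T\,\Lambda(dT)$, where
$$
\Lambda=-(b-a)^2\,\mathbb I(a<b)\,df(a)\,df(b)
$$
is a signed measure of total mass one.

Decompose it as $\Lambda=w\,\delta_{\mathrm{id}}+\Lambda_+-\Lambda_-$. Here $w=4h^2\theta^2$ is the atom at $[-1,1]$, and $\Lambda_+$ is the rest of the contribution of $\check\kappa\otimes\kappa$. The measure $\Lambda_-$ comes from $\kappa\otimes\kappa$ and $\check\kappa\otimes\check\kappa$. It is carried by subintervals of $\pm[1-\theta^2,1]$ and has mass at most $h^2\theta^4$. The mass $q$ of $\Lambda_-/w$ is thus at most $\theta^2/4$.

*The priors.* Define
$$
\tilde Q=(1-q)\sum_{k\ge0}(\Lambda_-/w)^{*k},\qquad Q=\tilde Q*\Lambda.
$$
The first is a probability measure. The series telescopes in the second, giving
$$
Q=(1-q)w\,\delta_{\mathrm{id}}+\tilde Q*\Lambda_+.
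$$
So $Q$ is a probability measure too. Both are carried by subintervals of $[-1,1]$, and
$$
P_{\tilde F,\tilde Q}=\iint U_{T_1\circ T_2}\,\Lambda(dT_2)\,\tilde Q(dT_1)=P_{F,Q}.
$$
The term $k=0$ shows that $\tilde Q(\mu=0)\ge1-q\ge1-\zeta$.

*The atoms of $\mu/\sigma$.* We claim that $\tilde Q*\Lambda_+$ charges no line $\mu=t\sigma$. The map $T_1\circ T_2$ lies on that line exactly when
$$
\mu_2+\mu_1/\sigma_1=t\sigma_2.
$$
The measure $\Lambda_+$ has no atoms, and the only lines it charges are $\mu_2+1=\sigma_2$ and $\mu_2-1=-\sigma_2$. Positive mass would therefore require $|\mu_1|=\sigma_1$, which means that zero is an endpoint of $T_1[-1,1]$. Under $\tilde Q$, this interval is either $[-1,1]$ or a subset of $\pm[1-\theta^2,1]$. This proves the claim.

Hence $\mu/\sigma$ has no nonzero atom under $Q$, and $Q(\mu=0)=(1-q)w\le\zeta$. Assumption 1 holds because the noise is uniform and the parameters are bounded. Since $\mathbb E[\mathrm{Lfdr}]\le\zeta<\alpha$, we have $P(\mathrm{Lfdr}<\alpha)>0$ and $\mathrm{TPR}^*=1$.

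*The power bound.* We always have $R/m\le\mathrm{FDP}+m_1/m$. FDR control under $(\tilde F,\tilde Q)$ therefore gives $\mathbb ER/m\le\alpha+\zeta$. The law of $R$ is the same under $(F,Q)$, where $\pi_1\ge1-\zeta$. The result follows from (A.5). ∎

### B.2 Proof of Proposition 1

We use the classical integral
$$
\tanh t=\int_0^\infty\frac{2\sin(2tx)}{\sinh(\pi x)}\,dx.
$$
It exhibits $\tanh(t)/t$ as the characteristic function of a scale mixture of uniform laws, so Scenario (I) is well defined.

If $t_1+t_2+t_3=0$, the addition formulas give
$$
\prod_j\tanh t_j=-\sum_j\tanh t_j,\qquad\sum_j\sin(2t_jx)=-4\prod_j\sin(t_jx).
$$
Combining the three identities yields
$$
\prod_{j=1}^3\frac{\tanh t_j}{t_j}
=\int_0^\infty\prod_{j=1}^3\frac{\sin(t_jx)}{t_jx}\cdot\frac{8x^3}{\sinh(\pi x)}\,dx.
$$
Letting $t\to0$ shows that the weight is a probability density. The two sides are the characteristic functions of $\Pi Y$ in Scenarios (I) and (II), so the residual laws coincide.

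The coordinates of $\sigma\epsilon$ are independent in Scenario (I). In Scenario (II), their squares have covariance $\operatorname{Var}(\sigma^2)/9>0$. The laws of $\sigma\epsilon$ therefore differ. ∎
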